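\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\usepackage[capitalize, noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{introtheorem}{Theorem}
\renewcommand{\theintrotheorem}{\Alph{introtheorem}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\AK}{\mathrm{AK}}
\newcommand{\MS}{\mathrm{MS}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pres}[1]{\langle x, y \mid #1 \rangle}

\title[What makes the Akbulut--Kirby presentations shrink]
{What makes the Akbulut--Kirby presentations shrink: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shehper et al.\ showed that the Akbulut--Kirby presentation $\AK(n)$, of length $2n+7$, is Andrews--Curtis equivalent to a presentation of length $n+11$.
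We give a short, self-contained proof, in which the central chain of substitutions is replaced by one conjugation.
We also recover their results on the Miller--Schupp series.
With no further idea, the argument lowers the length to less than $7\sqrt{n}+18$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Computer search has become a productive source of theorems in combinatorial group theory.
A program finds a path between two particular presentations, a mathematician notices a pattern in the path, and the pattern becomes a proof for an infinite family.
Such a proof tends to keep the small steps of the program, and it is worth asking afterwards what those steps add up to.
We ask this about the results of Shehper et al.\ \cite{S+24} on the Andrews--Curtis (AC) conjecture.

Their first result concerns the series of Akbulut and Kirby \cite{AK85},
\[
\AK(n) = \pres{x^n = y^{n+1},\ xyx = yxy},
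\]
whose $n$th member has length $2n+7$.
Starting from a computer-found shortening of $\AK(5)$, they obtained the following theorem, which we reprove in \cref{ss:length}.

\begin{introtheorem}[\cite{S+24}]\label{t:A}
If $n \geq 2$, then AC-moves transform $\AK(n)$ into
\[
\pres{x^{-1}yx = xyx^{-1}y,\ xy^{n-1}x = yxy}.
\]
This presentation has length $n+11$, so it is shorter than $\AK(n)$ when $n \geq 5$.
\end{introtheorem}

Their second result concerns the series of Miller and Schupp \cite{MS99},
\[
\MS(n,w) = \pres{x^{-1}y^nx = y^{n+1},\ x = w},
\]
in which $n \geq 1$ and the exponents of $x$ in the word $w$ add up to zero.
Put $w_\star = y^{-1}xyx^{-1}$ and $w_k = y^{-k}x^{-1}yxy$.

\begin{introtheorem}[\cite{S+24}]\label{t:B}
Let $n \geq 1$ and $k \in \Z$.
Then $\MS(n,w_k)$ is AC-equivalent to $\AK(n)$.
Moreover, $\MS(1,w)$ for any $w$, $\MS(n,w_\star)$, and $\MS(2,w_k)$ are AC-trivial.
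\end{introtheorem}

The only proof of \cref{t:A} that we know of is the original one \cite[\S3.5]{S+24}.
It quotes the equivalence of $\AK(n)$ with $\MS(n,w_1)$ from \cite{MMS}.
It then passes from $w_k$ to $w_{k+1}$ by preparing three forms of the first relation and substituting them in turn into the second, which has to be rearranged before each substitution.
After $n-2$ such rounds, two further substitutions give the result.

Our proof rests on two observations about the word
\[
c = x^{-1}yxyx^{-1}.
\]
The first is that the Miller--Schupp relation can be written $y^nxy^{-n} = xy$.
Thus conjugation by $y^n$ acts as $x \mapsto xy$, which turns $c$ into $y^{-1}c$.
The second is that the relation $x = w_k$ says $y^k = c$.
So the exponent $k$ can be set to any value by one conjugation, and $y^k$ can then be abbreviated to five letters.

Abbreviating once on each side of the Miller--Schupp relation gives \cref{t:A}.
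Abbreviating repeatedly gives a bound that we have not seen in the literature; it is below $n+11$ for $n \geq 63$.

\begin{introtheorem}\label{t:C}
For $n \geq 1$, the AC-class of $\AK(n)$ contains a presentation of length less than $7\sqrt{n}+18$.
\end{introtheorem}

We pass through the same two intermediate presentations as \cite{S+24}; \cref{p:three} shows that no route can use fewer moves of the kind we allow.
Our first step is that of Myasnikov, Myasnikov, and Shpilrain \cite{MMS}, and our last is a rewording of the last step of \cite{S+24}.
What we contribute is the conjugation between them and the use of $c$ as an abbreviation.
The three triviality statements in \cref{t:B} follow known arguments, which we credit and write out in full.
The proofs of Theorems~\ref{t:A}--\ref{t:C} quote no result, apply no automorphism to a presentation, and add no generator.

\subsection*{Outline}

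In \cref{sec:AC}, we recall the AC-moves and the one composite move that we need.

In \cref{sec:proofs}, we prove the three theorems, and we close with the limits of the method and its relation to a theorem of Panteleev and Ushakov.

\section{Andrews--Curtis conjecture}\label{sec:AC}

Let $F$ be the free group on $x$ and $y$.
The \textit{AC-moves} on a presentation $\pres{r_1, r_2}$ are:
\begin{enumerate}[label=(AC\arabic*)]
\item multiply one relator on the right by the other;
\item invert a relator;
\item conjugate a relator by a generator or the inverse of one.
\end{enumerate}
Presentations joined by a sequence of moves are \textit{AC-equivalent}, written $\sim$, and those equivalent to $\pres{x,y}$ are \textit{AC-trivial}.
The \textit{length} of a presentation is the total number of letters in its relators.
A relation $u = v$ stands for the relator $uv^{-1}$.

In rank two, the conjecture of Andrews and Curtis \cite{AC65} predicts that every such presentation of the trivial group is AC-trivial.
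Miasnikov \cite{Mia99} trivialized $\AK(2)$ with a genetic algorithm, and Havas and Ramsay \cite{HR03} reduced all cases of length $13$ to $\AK(3)$, which is still undecided.
For recent computational work on the Miller--Schupp series, see \cite{F+26, Car26}.

We use only the following composite move.
It is the ACM-move of Panteleev and Ushakov \cite{PU16}, a variant of the M-transformations of Burns and Macedo\'nska \cite{BM93}.

\begin{lemma}[Conjugacy move]\label{l:move}
If $r'$ is conjugate to $r^{\pm 1}$ in the group $\pres{s}$, then $\pres{r,s} \sim \pres{r',s}$.
The same holds with the relators in the other order.
\end{lemma}

\begin{proof}
After inverting and conjugating $r$, we may assume that $r'$ is $r$ times a product of words $gs^{\pm1}g^{-1}$.
For each factor, change $s$ into $gs^{\pm1}g^{-1}$ by (AC2) and (AC3), apply (AC1), and change it back.
\end{proof}

In other words, while we \textit{keep} one relation, we may use it freely to rewrite the other.
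We may also multiply both sides of a relation by a word, on the left or on the right, since this at most conjugates the relator.
The order of the relators is immaterial, because $(r,s) \sim (rs,s) \sim (rs,r) \sim (s,r)$.

\section{Proofs by conjugation}\label{sec:proofs}

\subsection{AC-triviality of $\MS(1,w)$ and $\MS(n,w_\star)$}\label{ss:ms}

This subsection is not needed for \cref{t:A}.
Its argument is essentially that of \cite[\S3.4]{S+24}.

\begin{theorem}\label{t:ms}
Every $\MS(1,w)$ and every $\MS(n,w_\star)$ is AC-trivial.
\end{theorem}

\begin{proof}
Keep $x^{-1}yx = y^2$, so that $x^{-i}yx^i = y^{2^i}$ for $i \geq 0$.
As $w$ has exponent sum zero in $x$, for large $m$ the word $x^{-m}wx^m$ is a product of such conjugates of $y$ and their inverses.
Conjugation by $x^m$ therefore turns $x = w$ into $x = y^b$ for some $b \in \Z$.
Keeping this, the first relation becomes $y = 1$, and then the second becomes $x = 1$.

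The relations of $\MS(n,w_\star)$ can be written $y^{-1}xy = x^2$ and $y = y^{-n}x^{-1}y^nx$.
The last word has exponent sum zero in $y$, so the same argument applies with the roles of $x$ and $y$ exchanged.
\end{proof}

\subsection{Length reduction for $\AK(n)$}\label{ss:length}

As in \cite{S+24}, we treat the whole family
\[
P(n,k) = \pres{y^{n-k-1}x^{-1}yx = xyx^{-1}y^{n-k},\ x = w_k},
\]
which costs nothing extra.

\begin{theorem}\label{t:chain}
For all $n \geq 1$ and $k \in \Z$,
\[
\AK(n) \sim \MS(n,w_1) \sim \MS(n,w_k) \sim P(n,k).
\]
\end{theorem}

\begin{proof}
Recall that $c = x^{-1}yxyx^{-1}$.
The relations
\[
x = w_k, \qquad xy^kx = yxy, \qquad y^k = c
\]
differ only by multiplying both sides by words.
For $k=1$ they are the braid relation of $\AK(n)$.
Each of the three equivalences is now one conjugacy move.

\smallskip
(i) Keep $x = w_1 = y^{-1}(x^{-1}yx)y$.
Then $x^n = y^{n+1}$ reads $y^{-1}(x^{-1}y^nx)y = y^{n+1}$, that is, $x^{-1}y^nx = y^{n+1}$.

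\smallskip
(ii) Keep this relation, in the form $y^nxy^{-n} = xy$.
Then
\[
y^ncy^{-n} = (xy)^{-1}\,y\,(xy)\,y\,(xy)^{-1} = y^{-1}c.
\]
Hence conjugation by $y^{n(k-1)}$ takes the relator $y^{-1}c$ to $y^{-k}c$.

\smallskip
(iii) Keep $y^k = c$.
Then $y^nx = xy^{n+1}$ reads $y^{n-k}\,cx = xc\,y^{n-k+1}$, that is,
\[
y^{n-k}\,x^{-1}yxy = yxyx^{-1}\,y^{n-k+1}.
\]
Cancelling one $y$ at each end gives the first relation of $P(n,k)$.
\end{proof}

\begin{proof}[Proof of \cref{t:A}]
Take $k = n-1$.
The relations of $P(n,n-1)$ are $x^{-1}yx = xyx^{-1}y$ and $xy^{n-1}x = yxy$, with $7$ and $n+4$ letters.
Finally, $n+11 < 2n+7$ exactly when $n \geq 5$.
\end{proof}

What remains of \cref{t:B} is the case $n=2$.
We adapt the trivialization of $\AK(2)$ in \cite[Proposition 1.1(a)]{MMS}.

\begin{corollary}\label{c:two}
For all $k \in \Z$, both $\MS(2,w_k)$ and $P(2,k)$ are AC-trivial.
\end{corollary}

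\begin{proof}
By \cref{t:chain}, it suffices to trivialize $\AK(2)$.
Put $u = xy^{-1}$ and keep $x^2 = y^3$.
This element is central, so we may multiply the first $y$ in the braid relator by $y^{-3}$ and its $x^{-1}$ by $x^2$:
\[
xy\,xy^{-1}\,x^{-1}y^{-1} = xy^{-2}\,xy^{-1}\,xy^{-1} = uy^{-1}u^2.
\]
The braid relation thus becomes $y = u^3$.
Keeping this, we have $x = uy = u^4$, and $x^2 = y^3$ becomes $u = 1$.
Then $y = u^3$ becomes $y = 1$, and $u = 1$ becomes $x = 1$.
\end{proof}

\cref{t:ms}, \cref{t:chain}, and \cref{c:two} together prove \cref{t:B}.

\subsection{Limitations and extensions}\label{ss:extensions}

Step (iii) uses the abbreviation $y^k = c$ only once on each side.
A smaller $k$, used many times, does better.

\begin{proof}[Proof of \cref{t:C}]
Let $q = \lceil \sqrt{n/12}\, \rceil$ and write $n = qk + r$ with $0 \leq r < q$.
Start from $\MS(n,w_k)$ and keep $y^k = c$.
Replacing $y^n$ by $c^qy^r$ gives
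\[
\AK(n) \sim \pres{c^qy^r\,x = x\,c^qy^{r+1},\ y^k = c}.
\]
The length of this presentation is at most
\[
(10q + 2r + 3) + (k+5) \leq 12q + \frac{n}{q} + 6 < 2\sqrt{12n} + 18 < 7\sqrt{n} + 18. \qedhere
\]
\end{proof}

We make no claim that the order $\sqrt{n}$ is optimal.
Indeed, if the conjecture holds, the minimal length is $2$.
We also obtain no shortening of $\AK(3)$ or $\AK(4)$.
The number of moves in our proof of \cref{t:A}, on the other hand, is optimal.
In counting them, we regard inverting, conjugating in $F$, and reordering the relators as free.

\begin{proposition}\label{p:three}
For $n \geq 3$, at least three conjugacy moves are needed to pass from $\AK(n)$ to $P(n,n-1)$.
\end{proposition}

\begin{proof}
Up to sign, the exponent-sum vectors of the relators are $(n,-n-1)$ and $(1,-1)$ for $\AK(n)$, and $(0,1)$ and $(1,n-3)$ for $P(n,n-1)$.
No two of the four agree up to sign.
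A route with at most two moves must therefore replace each relator exactly once, so its middle presentation has one relator from each end.
Moves preserve the abelianization, which is trivial, so these two relators have determinant $\pm 1$.
The determinants of $(n,-n-1)$ with the two final vectors are $n$ and $(n-1)^2$.
Hence the first move keeps the braid relation.

It follows that $x^ny^{-n-1}$ is conjugate in $\pres{xyx = yxy}$ to a relator of $P(n,n-1)$ or its inverse.
This group maps to $\mathrm{SL}_2(\Z)$ by
\[
x \mapsto \begin{pmatrix} 1 & 1 \\ 0 & 1 \end{pmatrix}, \qquad
y \mapsto \begin{pmatrix} 1 & 0 \\ -1 & 1 \end{pmatrix}.
\]
The image of $x^ny^{-n-1}$ has trace $n(n+1)+2 \geq 14$.
The relators $x^{-1}yxy^{-1}xy^{-1}x^{-1}$ and $xy^{n-1}x(yxy)^{-1} = xy^{n-2}x^{-1}$ have traces $8$ and $2$.
Since conjugation and inversion preserve traces in $\mathrm{SL}_2(\Z)$, this is a contradiction.
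\end{proof}

\begin{remark}
The substitution $\sigma \colon x \mapsto xy,\ y \mapsto y$ behind step (ii) appears as a change of basis in \cite[\S2]{MMS}.
Panteleev and Ushakov \cite[Proposition 3.7]{PU16} showed, with computer-found chains of conjugacy moves, that $\varphi(\AK(n)) \sim \AK(n)$ for every automorphism $\varphi$ of $F$.
Step (ii) could be deduced from their theorem, but it also gives a short proof of it.

Automorphisms preserve $\sim$, so those $\varphi$ with $\varphi(\AK(n)) \sim \AK(n)$ form a subgroup, which contains the inner automorphisms.
It contains $\sigma$, because $\sigma$ fixes the relator $y^nxy^{-n-1}x^{-1}$ and takes $y^{-1}c$ to $y^{-2}c$, and so carries $\MS(n,w_1)$ to $\MS(n,w_2)$.
As in \cite{PU16}, it contains the swap $x \leftrightarrow y$, which inverts the braid relator and, modulo that relator, is conjugation by $xyx$.
The images of $\sigma$ and the swap generate $\mathrm{GL}_2(\Z)$.
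By Nielsen's theorem \cite[Chapter I, \S4]{LS77}, the kernel of $\operatorname{Aut}(F) \to \mathrm{GL}_2(\Z)$ consists of the inner automorphisms, so the subgroup is all of $\operatorname{Aut}(F)$.
\end{remark}

\end{document}
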